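# The Statistical Cost of Ruling Out Hidden Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the data confirm that a learned causal structure has missed no feedback? The condensation of a sparse cyclic linear non-Gaussian model on $p$ variables can be recovered from $O(\log p)$ samples, but this guarantee takes the sparsity for granted. We study certification. A test must accept a correct structure, and must reject it under any regular model, however dense or cyclic, in which the terms omitted from some equation amount to a fraction $\gamma$ of its noise variance. For structures with small components and parent sets, the minimax sample complexity is $\Theta(\log p+\sqrt{p\log(1+m)})$. Here $m$ counts the noise variables that have an independent Gaussian summand carrying a fraction $\gamma$ of their variance. Bounded noise therefore allows certification from $O(\log p)$ samples at every fixed $\gamma$, whereas a single such summand raises the cost to $\sqrt p$. The upper bound rests on a dimension-free rigidity principle: a full set of nearly pairwise independent non-Gaussian residuals can differ from the true noises only by nearly Gaussian summands.

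## 1 Introduction

In a cyclic linear non-Gaussian (LiNG) model, observational data determine the condensation, which consists of the strongly connected components (SCCs) and the edges between them (Sharifian et al., 2025; Madaleno et al., 2026). Oh, Han and Park (2026) study models whose SCCs have at most $s$ nodes and $d$ external parents. At fixed separation margins, their algorithm BlockExo recovers the condensation from order $s\log(ep/s)+d\log(ep/d)$ samples.

With exact independence decisions, BlockExo also checks its own premise: it completes only if the bounds $s$ and $d$ are true (their Proposition C.4). Their finite-sample theorem assumes these bounds. We ask whether any such check is possible when $n\ll p$. The difficulty is that a large feedback loop can enter an equation through many coefficients, each too small to detect, whose combined effect is large.

We show that the answer depends on the convolution factors of the noise. Suppose omitted terms must be certified to stay below a fraction $\gamma$ of the noise variance, and $m$ of the standardized noise laws have $N(0,\gamma)$ as a factor. For $s+d=O(\log p)$, the minimax sample complexity has order
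$$
\log p+\sqrt{p\log(1+m)}.
$$
When $m=0$, certification fits within the sample bound for recovery. When $m\ge1$, it is exponentially more expensive.

**Related work.** In Gaussian regression, the $\sqrt p$ cost of detecting a dense signal is known (Ingster et al., 2010), as are the related obstacles to adaptive confidence sets (Nickl and van de Geer, 2013). Genin and Mayo-Wilson (2024) introduced noise without Gaussian components to causal discovery, in a study of decidability in fixed dimension. The guarantees we know for inference in dense LiNG models require $n$ at least of order $p$ (Auddy and Yuan, 2023; Wang et al., 2023). Appendix A expands on these connections.

We make three contributions.

- **Lower bounds at each model.** Every regular model with $m\ge1$ such noises requires order $\sqrt{p\log(1+m)}$ samples (Theorem 3.1). With $o(\sqrt p)$ samples, a directed path can be indistinguishable from a single SCC in which every cut is strong (Proposition 3.2).
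- **Rigidity of pairwise independence.** Gaussian factors are the only obstruction to a dimension-free check based on scalar independence tests (Theorem 4.1). This principle needs all equations at once: certifying a single root has a different threshold (Proposition 4.2).
- **Optimal certification.** A test that is sound without sparsity, separation or quantitative non-Gaussianity attains the minimax rate (Theorem 5.1 and Corollary 5.2). For uniform noise, a cost nearly linear in $1/\gamma$ is achievable (Proposition 5.3).

The appendices contain the proofs.

## 2 Model and certification target

**Cyclic LiNG model.** Let $V=[p]$. We observe $n$ independent copies of
$$
X=BX+\varepsilon,
$$
where $B$ has zero diagonal and $B_{ij}\ne0$ encodes the edge $j\to i$. The noises are independent, centered and nondegenerate, and at most one is Gaussian.

Let $\eta_i$ be $\varepsilon_i$ scaled to unit variance, and call its law the *noise law* of $i$. Then $\eta=WX$, where $W$ is a row rescaling of $I-B$. Write $A=W^{-1}$ and $\Sigma=AA^\top$. We use the regularity conditions of Oh et al. (2026).

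**Assumption 2.1 (Regularity).** All principal minors of $I-B$ are nonzero, the eigenvalues of $\Sigma$ lie in $[\lambda^{-1},\lambda]$, and $\|a^\top X\|_{\psi_2}\le K\sqrt{a^\top\Sigma a}$ for all $a\in\mathbb R^p$.

Let $\mathcal M_p(K,\lambda)$ be the class of these models. It places no restriction on the graph.

**Claims and leak.** A *claim* $H$ is an ordered partition of $V$ into blocks $S$ of size at most $s$, together with a set $P_S$ of at most $d$ variables from earlier blocks for each $S$. A completed run of BlockExo produces a claim. For $i\in S$, put $N_i=S\cup P_S$.

The claim is *valid* if every parent of every $i$ lies in $N_i$. In that case all feedback stays inside blocks and every external parent is listed. We measure departure from validity by the *leak*
$$
L(H,M)=\min_\pi\max_{i\in V}\bigl\{1-R^2(\eta_{\pi(i)}\mid X_{N_i})\bigr\}.
$$
Here $R^2$ is the population coefficient of determination in linear regression. The minimum is over permutations of $V$, because observational data do not identify the labels of the noises.

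When $\pi(i)=i$, the expression in braces is the variance of the omitted terms $\sum_{j\notin N_i}B_{ij}X_j$, after regression on $X_{N_i}$, divided by $\operatorname{Var}(\varepsilon_i)$. It is within a factor $\lambda$ of $\sum_{j\notin N_i}W_{ij}^2$.

The leak vanishes exactly when the claim is valid. Indeed, zero leak means that row $\pi(i)$ of $W$ is supported in $N_i$. Since $W$ has nonzero diagonal, $\pi(i)\in N_i$. Induction along the block order then gives $\pi(S)=S$ for every block.

**Certification target.** Fix $0<\gamma<1$ and $0<\delta<1/2$. A test is *sound* for $H$ if it accepts with probability at most $\delta$ under every $M\in\mathcal M_p(K,\lambda)$ with $L(H,M)\ge\gamma$. It *certifies $H$ at $M$* if it accepts with probability at least $1-\delta$ under $M$.

**Gaussian share.** For a centered law $f$ of unit variance, define
$$
g(f)=\max\{v\ge0:\ f=f'*N(0,v)\text{ for some law }f'\}.
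$$
The maximum is attained by tightness. Bounded laws have $g=0$, and a finite Gaussian mixture with common component variance $v$ has $g=v$. The noise laws of Oh et al. (2026) give the following values.

| Standardized noise law | $g$ |
|---|---|
| Uniform and Beta | $0$ |
| Skewed mixture in their simulations | $1/145$ |
| Symmetric mixture in their simulations | $0.0975$ |
| Mixture in their lower bound | $1/2$ |

**Assumption 2.2 (Noise families).** $\mathcal F_0\subseteq\mathcal F$ are weakly closed, uniformly sub-Gaussian families of centered laws of unit variance. The family $\mathcal F$ excludes $N(0,1)$, and $g(f)<\gamma$ for all $f\in\mathcal F_0$.

Both families are compact, and we may enlarge them to be closed under reflection. For example, both may consist of all standardized laws supported in a fixed interval.

Let $\mathcal N(H,m)$ contain the models in $\mathcal M_p(K,\lambda)$ for which $H$ is valid, all noise laws lie in $\mathcal F$, and at most $m$ lie outside $\mathcal F_0$. These families specify only where a test must accept. Soundness is required for arbitrary noise laws.

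Unless stated otherwise, constants depend only on $K,\lambda,\gamma,\delta,\mathcal F$ and $\mathcal F_0$.

## 3 Necessary sample costs of certification

**Theorem 3.1 (Lower bound at each model).** *Fix $K_0,\lambda_0,\gamma,\delta$. There are constants $K,\lambda,c,p_0$, depending only on these, with the following property. Let $p\ge p_0$, and let $H$ be a claim with $s+d\le p^{2/3}$. Suppose $M_0\in\mathcal M_p(K_0,\lambda_0)$ has $m\ge1$ noises of Gaussian share at least $\gamma$. If*
$$
n\le c\sqrt{p\log(1+m)},
$$
*then no test that is sound for $H$ over $\mathcal M_p(K,\lambda)$ certifies $H$ at $M_0$.*

The test may know $M_0$ completely, including its noise laws. The construction replaces the Gaussian summand of one noise by a dense random combination of other noises. Such hidden inputs can close a loop through the whole graph.

**Proposition 3.2 (A path can conceal a single SCC).** *Let $f$ be a standardized, sub-Gaussian, non-Gaussian law with $g(f)>0$. Let $M_0$ be the path*
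$$
X_1=\eta_1,\qquad X_j=\tfrac12X_{j-1}+\eta_j\quad(2\le j\le p),
$$
*with all noise laws equal to $f$. There are constants $K,\lambda,c>0$ and priors on $\mathcal M_p(K,\lambda)$ supported on models with*
$$
\|B_{S,V\setminus S}\|_{\rm op}\ge c\qquad\text{for every nonempty }S\subsetneq V,
$$
*such that, for $n=o(\sqrt p)$, the total variation distance between the sample law under $M_0$ and under the mixture tends to zero.*

An estimator that reliably recovers this path from $o(\sqrt p)$ samples must therefore also return it under some strongly connected models.

## 4 Population principles for certification

### 4.1 Rigidity of pairwise independence

Let $\mathrm{BL}$ be the distance between laws defined by 1-Lipschitz test functions bounded by one. Write $\mathcal L(Y)$ for the law of $Y$, and set
$$
\mathcal D(Y,Y')=\mathrm{BL}\bigl(\mathcal L(Y,Y'),\mathcal L(Y)\otimes\mathcal L(Y')\bigr),\qquad
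\operatorname{dist}(Y,\mathcal F)=\inf_{f\in\mathcal F}\mathrm{BL}(\mathcal L(Y),f).
$$

**Theorem 4.1 (Dimension-free rigidity).** *Under Assumption 2.2, for every $\kappa>0$ there is $\tau>0$, independent of $p$, with the following property. Let $\eta$ have $p$ independent standardized coordinates with $\|\eta_l\|_{\psi_2}\le K$. Let $Y=Q\eta$, where $Q\in\mathbb R^{p\times p}$ has rows of norm at most $\lambda$. Suppose*
$$
\operatorname{dist}(Y_i,\mathcal F)\le\tau,\qquad \mathcal D(Y_i,Y_j)\le\tau\qquad\text{for all }i\text{ and all }j\ne i.
$$
*Then there is a permutation $\pi$ such that:*

*(i) $|Q_{il}|\le\kappa$ whenever $l\ne\pi(i)$;*

*(ii) $\operatorname{Corr}^2(Y_i,\eta_{\pi(i)})>1-\gamma$ whenever $\operatorname{dist}(Y_i,\mathcal F_0)\le\tau$.*

The moment generating function of each $Y_i$ has a complex zero, and some true noise supplies that zero. Pairwise independence prevents this noise from contributing appreciably to another $Y_j$. The $p$ variables thus use up all $p$ noises, which gives (i).

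Statement (i) alone does not control the leak, since a row contains $p-1$ small entries. Their sum, however, is a nearly Gaussian summand of $Y_i$. Its variance is therefore limited by the Gaussian share, which gives (ii).

### 4.2 Certifying a single root

BlockExo accepts one block at a time, whereas Theorem 4.1 counts noises across all blocks. The next result shows that the count is needed.

**Proposition 4.2 (Threshold for one root).** *Fix a standardized, sub-Gaussian, non-Gaussian law $f$, and take $K$ sufficiently large. Within $\mathcal M_p(K,\lambda)$, consider testing*
$$
X_1\text{ has no parents and has noise law }f
\qquad\text{against}\qquad
\max_k\operatorname{Corr}^2(X_1,\eta_k)\le1-\gamma,
$$
*with both error probabilities at most $\delta$. If $f$ is a finite convolution of laws of variance at most $1-\gamma$, this is impossible for $n=o(\sqrt p)$. Otherwise $O(1)$ samples suffice.*

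The uniform law is the convolution of a two-point law of variance $3/4$ and a uniform law of variance $1/4$. For $\gamma\le1/4$, one root with uniform noise therefore needs order $\sqrt p$ samples when the other equations are arbitrary. An entire sparse system with uniform noise needs only $O(\log p)$, as we now show.

## 5 Finite-sample certification and optimality

### 5.1 Scores and procedure

Hats denote plug-in estimates. For each $f\in\mathcal F$, Lemma D.1 supplies a smooth function $h_f$ with
$$
\mathbb E[\xi h_f(\xi)]=0,\qquad \mathbb E h_f'(\xi)\ge1\qquad(\xi\sim f).\tag{1}
$$

The procedure uses two small constants $\alpha,\tau$ and a large constant $C_0=C_0(\lambda)$. Let $\mathcal V_S$ be an $\alpha/C_0$-net, of size $e^{O(s+d)}$, of the vectors supported in $S\cup P_S$ with norm at most $\sqrt\lambda$. Let $\mathcal Q$ be a finite $\alpha/C_0$-net of $[-\lambda,\lambda]$.

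**Algorithm 1 (Certification of a claim).** Split the sample into four equal parts.

1. **Residual extraction, on part 1.** Call $w\in\mathcal V_S$ *admissible* if each of
$$
\|\widehat{\operatorname{Cov}}(X_{P_S},w^\top X)\|,\qquad
\widehat{\operatorname{dist}}(w^\top X,\mathcal F),\qquad
\max_{v\in\mathcal V_S}\min_{q\in\mathcal Q}\widehat{\mathcal D}\bigl(w^\top X,(v-qw)^\top X\bigr)
$$
is at most $\alpha$. For each block, choose a maximal set of admissible vectors with $|w^\top\widehat\Sigma w'|\le1/2$ for distinct members. Reject unless it has $|S|$ members. Index them by $S$ and put $Y_i=w_i^\top X$.
2. **Pairwise check, on part 2.** Reject if some $\widehat{\operatorname{dist}}(Y_i,\mathcal F)$ or some $\widehat{\mathcal D}(Y_i,Y_j)$ with $i\ne j$ exceeds $\tau$. Put $J=\{i:\widehat{\operatorname{dist}}(Y_i,\mathcal F_0)>\tau\}$, and reject if $|J|>m$. Let $f_i\in\mathcal F$ be nearest to the empirical law of $Y_i$.
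3. **Aggregate check, on parts 3 and 4.** For $i\in J$, let $\widehat\mu_i$ and $\widehat\mu_i'$ be the two sample means of the vector $h_{f_i}(Y_i)X$. Accept if $\langle\widehat\mu_i,\widehat\mu_i'\rangle\le\gamma/(16\lambda)$ for all $i\in J$, and reject otherwise.

The procedure evaluates $p\,e^{O(s+d)}+O(p^2)$ scores. Its last step is needed only for residuals whose laws could conceal a leak of size $\gamma$.

### 5.2 Main certification guarantee

**Theorem 5.1 (Achievability).** *Under Assumption 2.2, there are constants $\alpha,\tau,C>0$ such that, for every claim $H$ and every $0\le m\le p$, if*
$$
n\ge C\Bigl(s+d+\log p+\sqrt{p\log(1+m)}\Bigr),
$$
*then Algorithm 1 is sound for $H$ and certifies $H$ at every model in $\mathcal N(H,m)$.*

This gives a version of BlockExo that checks its output. Run BlockExo on half of the data, test its claim on the other half, and abstain on failure or rejection. Under every regular model, the probability of returning a claim with leak at least $\gamma$ is at most $\delta$, even when the search bounds are false.

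On its separated class, BlockExo finds the true SCCs and external parent sets with probability at least $1-\delta$ (Oh et al., 2026, Theorem 5.2 and its proof). If the noise laws lie in $\mathcal F_0$, the combined procedure returns them with probability at least $1-2\delta$. The order of the sample bound is unchanged, because $s+d+\log p\lesssim s\log(ep/s)+d\log(ep/d)$.

### 5.3 Optimality and dependence on the resolution

Let $n^*$ be the least sample size at which every claim with bounds $(s,d)$ has a sound test that certifies it throughout $\mathcal N(H,m)$.

**Corollary 5.2 (Minimax sample complexity).** *Suppose $\mathcal F_0$ contains a law with a density bounded below near the origin, and $\mathcal F$ contains a law with Gaussian share at least $\gamma$. Take $K,\lambda$ sufficiently large and $s+d=O(\log p)$. Then, uniformly over $0\le m\le p$,*
$$
n^*=\Theta\Bigl(\log p+\sqrt{p\log(1+m)}\Bigr).
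$$

For a common noise law $f$, Theorems 3.1 and 5.1 locate the transition exactly. The cost is $O(\log p)$ for $\gamma>g(f)$ and $\Theta(\sqrt{p\log p})$ for $\gamma\le g(f)$.

The constant in Theorem 5.1 comes from a compactness argument. For uniform noise, the dependence on $\gamma$ can be made explicit.

**Proposition 5.3 (Uniform noise).** *Let $\mathcal F=\mathcal F_0$ consist of the standardized uniform law. There is $C=C(K,\lambda)$ such that a sound test certifies $H$ throughout $\mathcal N(H,0)$ whenever*
$$
n\ge C\,\frac{\log(e/\gamma)}{\gamma}\Bigl\{(s+d)\log\frac e\gamma+\log\frac p\delta\Bigr\}.
$$

## 6 Discussion

Non-Gaussianity makes the condensation identifiable. Checking it from logarithmically many samples at every resolution requires more: the noises must have no Gaussian factor. The two tasks can rank noise laws differently. Uniform noise is the hardest of the three laws in the recovery experiments of Oh et al. (2026), yet it is the only one of them with $g=0$.

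The certificate bounds the omitted terms in each equation. It does not show that they vanish, bound their total over all equations, or show that every reported edge is needed. It also assumes linearity, causal sufficiency and known bounds $K,\lambda$.

We have not shown that the term $s+d$ is necessary when it dominates Theorem 5.1. The optimal cost as $\gamma$ decreases to $g(f)$ is also open.

**AI use statement.** This paper, including its proofs, was written by an AI system. It reports no experiments.

## Appendix A. Related work: certification targets and guarantees

**Recovery and inference in LiNG models.** The margins of Oh et al. (2026) are built from maxima of scalar scores, and they can vanish as $p$ grows while the leak stays fixed. The recovery bound of Madaleno et al. (2026) is polynomial in $p$ and depends on the smallest edge weight. Auddy and Yuan (2023) show that estimating an unrestricted mixing matrix takes order $p$ samples. Wang et al. (2023) give confidence sets for acyclic orderings, with asymptotic validity when $n$ exceeds $p^2$ by logarithmic factors. Our test is sound over dense cyclic models with $n\ll p$, for the narrower task of checking a sparse claim.

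**Dense alternatives.** The Gaussian prior in Theorem 3.1 follows the standard approach to dense regression alternatives. The aggregate check combines the FastICA estimating equation (Hyvärinen, 1999) with a cross-product estimate of a squared mean, as in Chen and Qin (2010). To our knowledge, the characterization of when the $\sqrt p$ cost can be avoided is new.

**Gaussian factors.** Comon (1994) proved that exact pairwise independence identifies a square mixture. Gaussian components appear in the classical uniqueness theory of linear structures (Kagan et al., 1973) and in the work of Genin and Mayo-Wilson (2024) on confounded models. Using zeros of entire characteristic functions to study factors is classical (Linnik and Ostrovskii, 1977). Proposition 5.3 bounds a Gaussian variance through high-frequency decay, an idea from deconvolution (Butucea and Matias, 2005).

## Appendix B. Lower-bound proofs

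We use two standard facts. If $\mathbf T$ is an $n\times q$ matrix with independent, standardized, uniformly sub-Gaussian entries and $n\le q$, then
$$
\|\mathbf T\mathbf T^\top/q-I\|_{\rm op}\le C\sqrt{n/q}\tag{2}
$$
with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). If $\Gamma$ is symmetric and $\|\Gamma\|_{\rm op}\le1/2$, Gaussian integration gives
$$
1+\chi^2\bigl(N(0,I+\Gamma)\,\|\,N(0,I)\bigr)=\det(I-\Gamma^2)^{-1/2}\le e^{\|\Gamma\|_F^2}.\tag{3}
$$

### B.1 Proof of Theorem 3.1

Replacing $m$ by $\min\{m,\lfloor p/2\rfloor\}$ changes $\log(1+m)$ by at most a factor two, so assume $m\le p/2$. A test may ignore observations, so take $n=\lfloor c\sqrt{p\log(1+m)}\rfloor$ with $c\le1$.

**The alternatives.** Let $J$ index $m$ noises with Gaussian share at least $\gamma$. Put $T=V\setminus J$ and $q=|T|\ge p/2$. For $i\in J$, represent
$$
\eta_i=\xi_i+\sqrt\gamma Z_i,
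$$
where $Z_i$ is standard Gaussian and independent of $\xi_i$. Then $\operatorname{Var}(\xi_i)=1-\gamma$, and Jensen's inequality gives $\|\xi_i\|_{\psi_2}\le K_0$.

Let $A,W$ be the matrices of $M_0$. For $u\in\mathbb R^T$, define $M_{i,u}$ by $X=A\widetilde\eta$, where
$$
\widetilde\eta_i=\xi_i+u^\top\eta_T,\qquad \widetilde\eta_k=\eta_k\quad(k\ne i).
$$
Its independent noises are $\xi_i$ and the $\eta_k$ with $k\ne i$. Its unmixing matrix is $W$ with row $i$ replaced by $(W_{i,\cdot}-u^\top W_{T,\cdot})/\sqrt{1-\gamma}$. Draw $i$ uniformly from $J$ and, independently,
$$
u\sim N\bigl(0,\gamma(1+\zeta)I/q\bigr),\qquad \zeta=p^{-1/4}.
$$

**Regularity.** Each principal minor is a polynomial in $u$ that is nonzero at $u=0$, so it is nonzero almost surely. The number of Gaussian noises does not increase. With probability $1-o(1)$ we have $\|u\|\le2$, and then $I+e_iu^\top$ has singular values in $[1/3,3]$. Hence $M_{i,u}\in\mathcal M_p(K,\lambda)$ with $\lambda=9\lambda_0/(1-\gamma)$ and $K=CK_0/\sqrt{1-\gamma}$.

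**Leak.** Fix $N=N_j$. Let $U\subseteq\mathbb R^T$ be the row space of $A_{N,T}$, and let $u^\perp$ be the projection of $u$ onto $U^\perp$. The coordinates of $X_N$ lie in the span of
$$
\xi_i+(u^\perp)^\top\eta_T,\qquad v^\top\eta_T\ \ (v\in U),\qquad \eta_k\ \ (k\in J\setminus\{i\}).
$$
The last two groups are uncorrelated with both $\xi_i$ and the first variable. Therefore
$$
1-R^2(\xi_i\mid X_N)\ge\frac{\|u^\perp\|^2}{1-\gamma+\|u^\perp\|^2}.
$$

Now $\|u^\perp\|^2$ has law $\gamma(1+\zeta)\chi^2_{q'}/q$ with $q'\ge q-p^{2/3}$. The bound $\Pr(\chi^2_{q'}\le q'-x)\le e^{-x^2/(4q')}$ shows that $\|u^\perp\|^2\ge\gamma$ except with probability $e^{-\Omega(\sqrt p)}$. A union bound covers every $j$.

Every permutation assigns $\xi_i$ to some $N_j$, so $L(H,M_{i,u})\ge\gamma$ with probability $1-o(1)$. A sound test thus accepts under the mixture with probability at most $\delta+o(1)$.

**Indistinguishability.** Reveal the samples of all $\xi_k$, $k\in J$, and the $n\times q$ sample matrix $\mathbf T$ of $\eta_T$. These have the same law under $M_0$ and under the mixture. Given them, the remaining data are $m$ vectors in $\mathbb R^n$.

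Under $M_0$, these vectors are independent $N(0,I)$ after division by $\sqrt\gamma$. Under the mixture, a uniformly chosen one is instead $N(0,I+\Gamma)$, where
$$
\Gamma=(1+\zeta)\mathbf T\mathbf T^\top/q-I.
$$
By (2), with probability $1-o(1)$ we have $\|\Gamma\|_{\rm op}\le\zeta+C\sqrt{n/p}\le1/2$ and
$$
\|\Gamma\|_F^2\le2n\zeta^2+Cn^2/p\le C'c\log(1+m).
$$

The conditional likelihood ratio is an average of $m$ independent terms. For $C'c\le1$, (3) bounds its variance by
$$
\frac{(1+m)^{C'c}-1}{m}\le C'c.
$$
The total variation distance is therefore at most $\sqrt{C'c}+o(1)$. For small $c$ and large $p$, the test accepts under $M_0$ with probability less than $1-\delta$. ∎

### B.2 Proof of Proposition 3.2

Take $\gamma=g(f)\in(0,1)$, $T=\{2,\dots,p-1\}$ and $q=p-2$. Let $W_0$ be the unmixing matrix of the path, and define $\xi_1$ as above. Draw $u,v$ independently from $N(0,\gamma I/q)$ and define $X$ by
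$$
W_0X=(\xi_1+u^\top\eta_T,\ \eta_T+v\eta_p,\ \eta_p).
$$
Then $(\xi_1,\eta_T,\eta_p)=\Xi W_0X$, where
$$
\Xi=\begin{pmatrix}1&-u^\top&u^\top v\\0&I&-v\\0&0&1\end{pmatrix}.
$$

With probability $1-o(1)$, we have $\|u\|,\|v\|\le2$, the off-diagonal entries of $\Xi$ are uniformly $o(1)$, and
$$
\sum_{j>p/2}u_j^2\ge\gamma/3,\qquad \sum_{j\le p/2}v_j^2\ge\gamma/3.\tag{4}
$$
Condition the prior on this event, which changes the mixture by $o(1)$. Regularity follows as in Appendix B.1. The entries of $\Xi W_0-W_0$ are $o(1)$, so $I-B$ is $\Xi W_0$ with rows rescaled by factors $1+o(1)$.

If $S$ is not an initial segment of the path, an edge of weight $1/2+o(1)$ enters it. If $S=[k]$ with $k<p$, then
$$
(\Xi W_0)_{S,S^c}=\Xi_{S,S^c}(W_0)_{S^c,S^c}.
$$
The last factor has singular values at least $1/2$. By (4), the first row or the last column of $\Xi_{S,S^c}$ has squared norm at least $\gamma/3$. This proves the cut bound.

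For indistinguishability, use the unconditioned prior and assume without loss that $n\to\infty$. By (2) and (3), replacing $u^\top\eta_T$ by independent $N(0,\gamma)$ noise changes the sample law by $o(1)$.

Next condition on the sample $z\in\mathbb R^n$ of $\eta_p$. For each $j\in T$ independently, adding $v_jz$ changes the Gaussian summand of $\eta_j$ from $N(0,\gamma I)$ to $N(0,\gamma(I+zz^\top/q))$. By (3), the total $\chi^2$ divergence is at most $e^{\|z\|^4/q}-1$ when $\|z\|^2\le q/2$. This tends to zero in probability. After both replacements, the sample has its law under $M_0$. ∎

## Appendix C. Population proof details

We repeatedly use the following compactness fact. Linear forms of bounded variance in independent standardized variables with $\psi_2$ norm at most $K$ are uniformly sub-Gaussian, however many terms they have. Any sequence of such forms, or of pairs of them, has a weakly convergent subsequence. Along it, moments converge, and moment generating functions converge locally uniformly on $\mathbb C$ or $\mathbb C^2$.

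Write $\Phi_Y(z)=\mathbb Ee^{zY}$, and use the same notation for laws.

### C.1 Proof of Theorem 4.1

**Each residual selects a noise.** For $f\in\mathcal F$, the entire function $\Phi_f$ satisfies $|\Phi_f(z)|\le e^{C|z|^2}$. If it had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic, and $f$ would be Gaussian. So $\Phi_f$ has a zero.

By compactness and Hurwitz's theorem, there is a constant $R$ such that, for all sufficiently small $\tau$, each $\Phi_{Y_i}$ has a zero $z_i$ with $|z_i|\le R$. Since $\Phi_{Y_i}(z)=\prod_l\Phi_{\eta_l}(Q_{il}z)$, we can choose $\pi(i)$ with
$$
\Phi_{\eta_{\pi(i)}}(Q_{i\pi(i)}z_i)=0.\tag{5}
$$
In particular, $Q_{i\pi(i)}\ne0$.

**Selected noises are not shared.** For $j\ne i$, put $\rho_{ji}=Q_{j\pi(i)}/Q_{i\pi(i)}$. We claim that $\max_{j\ne i}|\rho_{ji}|\to0$ as $\tau\to0$, uniformly over all instances.

Otherwise there is a sequence of instances with $\tau\to0$ and with $\rho=\rho_{ji}$ bounded away from zero. The joint moment generating function of $(Y_i,Y_j)$ factors over the noises. At the point $(z_i-t,\,t/\rho)$, the factor for $\pi(i)$ is the left side of (5). Hence
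$$
\mathbb E\exp\{(z_i-t)Y_i+(t/\rho)Y_j\}=0\qquad\text{for all }t\in\mathbb C.
$$

Pass to a subsequence along which $z_i\to z_*$, $1/\rho\to r$, and $(Y_i,Y_j)$ converges in law. The hypotheses force the limit to be $f\otimes f'$ with $f,f'\in\mathcal F$. Thus
$$
\Phi_f(z_*-t)\,\Phi_{f'}(rt)=0\qquad\text{for all }t\in\mathbb C.
$$
Both factors are entire in $t$. The first equals one at $t=z_*$, and the second equals one at $t=0$. Their product cannot vanish identically, which proves the claim.

**Counting.** If $\pi(i)=\pi(j)$ for $i\ne j$, then $\rho_{ji}\rho_{ij}=1$. For small $\tau$, the map $\pi$ is therefore injective. Because $Q$ is square, $\pi$ is a permutation. Every $l\ne\pi(i)$ equals $\pi(j)$ for some $j\ne i$, and
$$
|Q_{il}|=|\rho_{ij}|\,|Q_{j\pi(j)}|\le\lambda|\rho_{ij}|.
$$
This proves (i).

**The remainder is a Gaussian factor.** Write $Y_i=Q_{i\pi(i)}\eta_{\pi(i)}+Z_i$, a sum of two independent terms. Suppose (ii) fails along a sequence with $\tau\to0$. Along a subsequence, $Y_i$ converges in law to some $f\in\mathcal F_0$, the first term converges in law, and $\operatorname{Var}(Z_i)\to v\ge\gamma$.

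By (i), $\sum_{l\ne\pi(i)}\mathbb E|Q_{il}\eta_l|^3\to0$. Lyapunov's central limit theorem gives $Z_i\Rightarrow N(0,v)$. Hence $g(f)\ge\gamma$, contrary to Assumption 2.2. ∎

### C.2 Proof of Proposition 4.2

**When no such convolution exists.** We show that the possible laws of $X_1$ under the two hypotheses are separated in $\mathrm{BL}$, uniformly in $p$. The concentration bound (6) below then gives a test with $O(1)$ samples.

If they were not separated, the standardized $X_1$ would converge in law to $f$ along a sequence of alternatives. Each is a sum of independent terms of variance at most $1-\gamma$. Repeatedly merge two terms whenever their total variance is at most $1-\gamma$. At most $1+2/(1-\gamma)$ terms remain. Their subsequential limits give a convolution of the excluded kind.

**When such a convolution exists.** Write $f=\mathcal L(a^\top\xi)$, where $\xi$ has $r$ independent standardized coordinates, $\|a\|=1$, and $0<a_k^2\le1-\gamma$. These coordinates are sub-Gaussian by Jensen's inequality. Complete $a^\top$ to an orthogonal matrix, and let $\chi\in\mathbb R^{r-1}$ be the image of $\xi$ under its remaining rows. Define
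$$
X_1=a^\top\xi,\qquad X_{-1}=O\binom{\chi}{G},
$$
where $G\sim N(0,I_{p-r})$ and the parameter $O$ is a Haar orthogonal matrix. The mixing matrix is orthogonal, and the alternative hypothesis holds. All principal minors are almost surely nonzero, because $a_1\ne0$ and any $k$ rows of $O$ are almost surely injective on a fixed $k$-dimensional subspace.

For the null, take $X_1\sim f$ independent of $X_{-1}\sim N(0,I)$. In both experiments, given the sample of $X_1$, the sample matrix of $X_{-1}$ is invariant under right rotations. It therefore suffices to compare its $n\times n$ Gram matrix, jointly with the sample of $X_1$.

In both cases that matrix is $\mathbf S+\sum_{k<r}z_kz_k^\top$. Here $\|z_k\|^2=O_P(n)$, and $\mathbf S$ is Wishart with $N=p-r$ degrees of freedom, independent of the $z_k$ and of the sample of $X_1$. For fixed $z$, the density of $\mathbf S+zz^\top$ relative to that of $\mathbf S$ is
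$$
(1-z^\top\mathbf S^{-1}z)_+^{(N-n-1)/2}\,e^{\|z\|^2/2},
$$
and $\|z\|^2/(z^\top\mathbf S^{-1}z)$ is chi-squared with $N-n+1$ degrees of freedom (Muirhead, 1982, Section 3.2).

If $n$ and $\|z\|^2$ are $o(\sqrt p)$, the logarithm of this ratio is $O_P(\|z\|^2/\sqrt p+\|z\|^4/p)=o_P(1)$. Each rank-one shift thus changes the law by $o(1)$ in total variation. The triangle inequality shows that the two experiments are at distance $o(1)$.

Finally, replace each Gaussian noise by its mixture with a Rademacher law of positive weight $o(1/(np))$. This puts all models in $\mathcal M_p(K,\lambda)$ and changes the sample laws by $o(1)$. ∎

## Appendix D. Finite-sample proof details

For laws $P$ on $\mathbb R$ or $\mathbb R^2$ with bounded second moment, $\mathbb E\,\mathrm{BL}(\widehat P_n,P)\to0$ uniformly. This follows by dividing a large ball into finitely many small cells. One observation changes the distance by at most $2/n$. The bounded differences inequality therefore gives, for fixed $t>0$ and $n\ge n_0(t)$,
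$$
\Pr\{\mathrm{BL}(\widehat P_n,P)>t\}\le e^{-nt^2/8}.\tag{6}
$$
The plug-in errors of $\operatorname{dist}$ and $\mathcal D$ are at most $3\,\mathrm{BL}(\widehat P_n,P)$.

### D.1 Test functions and residual extraction

**Lemma D.1 (Test functions).** *There are functions $h_f$, $f\in\mathcal F$, satisfying (1), with $|h_f(0)|$, $\|h_f'\|_\infty$ and $\|h_f''\|_\infty$ uniformly bounded.*

*Proof.* Since $f$ is not Gaussian, its characteristic function $\varphi$ fails the equation $\varphi'(\omega)+\omega\varphi(\omega)=0$ at some real $\omega$. Some multiple $\psi$ of $\sin(\omega y)$ or $\cos(\omega y)$ then satisfies $\mathbb E_f[\psi'(\xi)-\xi\psi(\xi)]=2$. This expectation is continuous on $\mathcal F$. By compactness, finitely many such functions suffice to give every $f$ a value of at least one. Set $h_f(y)=\psi(y)-y\,\mathbb E_f[\xi\psi(\xi)]$. ∎

**Lemma D.2 (Residual extraction).** *For each $\kappa'>0$ there are $\alpha,C>0$ with the following property. If $M\in\mathcal N(H,p)$ and $n\ge C(s+d+\log p)$, then with probability at least $1-\delta/3$, Step 1 succeeds and its residuals lie within $\kappa'$ in $L^2$ of the true noises, up to signs and permutations within blocks.*

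*Proof.* Step 1 uses $p\,e^{O(s+d)}$ scores of the forms $\operatorname{dist}$ and $\mathcal D$. By (6) and a union bound, we may assume that all their errors are at most $\alpha/2$. By sub-Gaussian covariance concentration, we may also assume that the empirical covariance on each $S\cup P_S$ has operator error at most $\alpha/C_0$.

Validity implies that, for $k\in S$, the noise $\eta_k$ is a linear form in $X_{S\cup P_S}$ and is independent of $X_{P_S}$. Its coefficient vector has norm at most $\sqrt\lambda$. For any $v\in\mathcal V_S$, it is also independent of $v^\top X-q\eta_k$, where $q=\operatorname{Cov}(v^\top X,\eta_k)\in[-\lambda,\lambda]$. For large $C_0$, the net point nearest to row $k$ of $W$ is therefore admissible.

Conversely, consider admissible forms $Y=w^\top X$ along any sequence of instances with $\alpha\to0$. The span of $X_{S\cup P_S}$ is the orthogonal sum of the spans of $\eta_S$ and $X_{P_S}$. The first admissibility condition gives $Y=b^\top\eta_S+o_{L^2}(1)$. The second makes every limit law of $Y$ belong to $\mathcal F$.

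By Lyapunov's theorem, $\|b\|_\infty$ stays away from zero. Pass to a subsequence with $b_k\to a\ne0$ and $(Y,\eta_k)\Rightarrow(Y_*,\eta_*)$. Then $Z=Y_*-a\eta_*$ is independent of $\eta_*$.

Apply the third admissibility condition to the net point nearest to row $k$ of $W$. In the limit, $Y_*$ is independent of $\eta_*-qY_*$ for some $q$, and taking covariances gives $q=a$. Thus
$$
a\eta_*+Z\quad\text{and}\quad(1-a^2)\eta_*-aZ
$$
are independent. The Darmois–Skitovich theorem states that a variable with nonzero coefficients in two independent linear forms of independent variables is Gaussian. The law of $\eta_*$ lies in $\mathcal F$, so $|a|=1$.

For small $\alpha$, every admissible form is therefore arbitrarily close in $L^2$ to some $\pm\eta_k$ with $k\in S$. The covariance rule selects exactly one form for each $k$. ∎

### D.2 The aggregate statistic

**Lemma D.3 (Squared mean estimation).** *Fix $f\in\mathcal F$ and $Y=w^\top X$ with $\|w\|\le\sqrt\lambda$. Let $\widehat\mu,\widehat\mu'$ estimate $\mu=\mathbb E[h_f(Y)X]$ from independent samples of size $n$. For $1\le x\le n$, with probability at least $1-Ce^{-x}$,*
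$$
\bigl|\langle\widehat\mu,\widehat\mu'\rangle-\|\mu\|^2\bigr|\le C\Bigl(\sqrt{x/n}+\sqrt{px}/n\Bigr).
$$

*Proof.* For any square-integrable $U$, Cauchy–Schwarz gives
$$
\|\mathbb E[UX]\|\le\sqrt\lambda\,\|U\|_{L^2}.\tag{7}
$$
In particular, $\|\mu\|\le C$. With probability at least $1-Ce^{-n}$, the first data matrix has operator norm at most $C(\sqrt n+\sqrt p)$ (Vershynin, 2018, Theorem 4.4.5), and the sample vector of $h_f(Y)$ has norm at most $C\sqrt n$. On this event, $\|\widehat\mu\|\le C(1+\sqrt{p/n})$.

Now write
$$
\langle\widehat\mu,\widehat\mu'\rangle-\|\mu\|^2=\langle\mu,\widehat\mu-\mu\rangle+\langle\widehat\mu,\widehat\mu'-\mu\rangle.
$$
For a fixed unit vector $v$, the variable $h_f(Y)v^\top X$ has bounded sub-exponential norm. By Bernstein's inequality, its sample mean has error at most $C\sqrt{x/n}$ with probability at least $1-2e^{-x}$. Apply this to both terms, conditioning on the first sample for the second term. ∎

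### D.3 Proof of Theorem 5.1

We choose $\tau$ first, then $\alpha$, then $C$. Condition on the output of Step 1. Under any regular model, (6) shows that all relevant empirical laws in Step 2 are within $\tau/6$ of their population laws, with probability at least $1-\delta/3$. All score errors are then at most $\tau/2$.

If Step 3 is reached with $m\ge1$, condition also on Step 2 and apply Lemma D.3 with $x=\log(3Cm/\delta)$. With probability at least $1-\delta/3$,
$$
\bigl|\langle\widehat\mu_i,\widehat\mu_i'\rangle-\|\mu_i\|^2\bigr|\le\frac{\gamma}{32\lambda}\qquad(i\in J),\tag{8}
$$
where $\mu_i=\mathbb E[h_i(Y_i)X]$ and $h_i=h_{f_i}$. We work on these events.

If Step 2 passes, then $\mathrm{BL}(\mathcal L(Y_i),f_i)\le2\tau$. Truncation, uniform sub-Gaussianity and (1) give, uniformly as $\tau\to0$,
$$
\operatorname{Var}(Y_i)=1+o(1),\qquad \mathbb E[Y_ih_i(Y_i)]=o(1),\qquad \mathbb Eh_i'(Y_i)\ge1-o(1).\tag{9}
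$$

**Soundness.** Suppose the algorithm accepts. Write $Y=Q\eta$, so the rows of $Q$ have norm at most $\lambda$. For any prescribed $\kappa$ and small enough $\tau$, Theorem 4.1 applies and gives a permutation $\pi$. Since $Y_i$ is a linear form in $X_{N_i}$, it suffices to show that
$$
\operatorname{Corr}^2(Y_i,\eta_{\pi(i)})>1-\gamma\qquad\text{for every }i.\tag{10}
$$
For $i\notin J$, this is Theorem 4.1(ii).

Let $i\in J$ and $l\ne\pi(i)$. Expand $h_i$ around $Y_i-Q_{il}\eta_l$, which is independent of $\eta_l$. The bound on $h_i''$ gives
$$
\mathbb E[h_i(Y_i)\eta_l]=Q_{il}\bigl\{\mathbb Eh_i'(Y_i)+O(|Q_{il}|)\bigr\}.
$$
By Theorem 4.1(i) and (9), the expression in braces is at least $1/2$ for small $\kappa$ and $\tau$. Since $\mu_i=A\,\mathbb E[h_i(Y_i)\eta]$,
$$
\|\mu_i\|^2\ge\frac1{4\lambda}\sum_{l\ne\pi(i)}Q_{il}^2.
$$
If (10) failed, the sum would be at least $\gamma\operatorname{Var}(Y_i)\ge\gamma/2$. Then $\|\mu_i\|^2\ge\gamma/(8\lambda)$, and (8) would force rejection. Acceptance on these events therefore implies $L(H,M)<\gamma$.

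**Certification.** Let $M\in\mathcal N(H,m)$, and apply Lemma D.2 with $\kappa'=\tau/8$. After relabeling and changing signs, $\|Y_i-\eta_i\|_{L^2}\le\tau/8$. Hence $\operatorname{dist}(Y_i,\mathcal F)\le\tau/8$ and $\mathcal D(Y_i,Y_j)\le\tau/2$ for $i\ne j$. The distance bound also holds for $\mathcal F_0$ whenever the law of $\eta_i$ lies in $\mathcal F_0$. Thus $|J|\le m$ and Step 2 passes.

Independence of the noises gives
$$
\mathbb E[h_i(\eta_i)X]=A_{\cdot,i}\,\mathbb E[\eta_ih_i(\eta_i)].
$$
By (7), (9) and the Lipschitz bound on $h_i$, it follows that $\|\mu_i\|=o(1)$ as $\tau\to0$. Choose $\tau$ so that $\|\mu_i\|^2\le\gamma/(32\lambda)$. Then (8) makes Step 3 accept. The three failure probabilities total at most $\delta$. ∎

### D.4 Proof of Corollary 5.2

Theorem 5.1 gives the upper bound. For the lower bound, let $H$ have singleton blocks and no parents. If $m\ge1$, apply Theorem 3.1 to an edgeless model with $m$ noises of Gaussian share at least $\gamma$ and all other noise laws in $\mathcal F_0$.

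If $m=0$, take the edgeless model whose common noise law $f\in\mathcal F_0$ has a density bounded below near zero. Choose one of $\lfloor p/2\rfloor$ disjoint pairs uniformly, and replace it by
$$
b\,(U_1,\ U_1+\theta U_2),\qquad \theta^2=(1-\gamma)/\gamma,
$$
where $U_1,U_2$ are independent standardized uniform variables. The squared correlation of $U_2$ with any single variable is at most $1-\gamma$, so the leak is at least $\gamma$.

For a small constant $b>0$, the pair has density at most $C$ relative to $f\otimes f$, and the model is regular for large $K,\lambda$. The mixture has $\chi^2$ divergence at most $C^n/\lfloor p/2\rfloor$ from the null. This tends to zero for $n\le c\log p$. ∎

### D.5 Proof of Proposition 5.3

Constants in this proof depend only on $K,\lambda$. The uniform characteristic function is $\sin(\sqrt3\,\omega)/(\sqrt3\,\omega)$. Choose $\omega\ge2$ of order $\sqrt{\gamma^{-1}\log(e/\gamma)}$ with
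$$
|\sin(\sqrt3\,\omega)|=1,\qquad 4\omega^{-2}\log(4\omega)\le\gamma/4.
$$
Let $t_0$ and $t_1$ be the purely imaginary numbers with imaginary parts $\pi/\sqrt3$ and $\omega$. Put $\tau=c/\omega$ for a small constant $c$.

For each $i$, take a net of mesh $\tau/(C\omega)$ in the ball of radius $\sqrt\lambda$ in $\mathbb R^{N_i}$. Accept if there are net points $w_i$ such that, with $Y_i=w_i^\top X$, all sample means of
$$
Y_i^2,\qquad e^{t_0Y_i},\qquad e^{t_1Y_i},\qquad Y_je^{t_0Y_i}\qquad(i,j\in V)
$$
are within $\tau$ of their expectations for independent standardized uniform variables.

There are at most $Cp^2e^{C(s+d)\log\omega}$ statistics, each with summands of bounded sub-exponential norm. At the stated sample size, Bernstein's inequality makes all sampling errors at most $\tau/2$ with probability at least $1-\delta$. The expectations are $C\omega$-Lipschitz in the coefficient vectors. Under $\mathcal N(H,0)$, the net points nearest to the true rows therefore pass.

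Now suppose the test accepts on this event under an arbitrary regular model, and write $Y=Q\eta$. Then $\operatorname{Var}(Y_i)\ge1/2$ and, for $j\ne i$,
$$
|\Phi_{Y_i}(t_0)|\le2\tau,\qquad |\Phi_{Y_i}'(t_0)|\ge\tfrac12,\qquad
|\mathbb E[Y_je^{t_0Y_i}]|\le2\tau,\qquad |\Phi_{Y_i}(t_1)|\ge\frac1{4\omega}.
$$
Sub-Gaussianity bounds the first two derivatives of these transforms near $t_0$. By Rouché's theorem, $\Phi_{Y_i}$ has a zero $z_i$ within $8\tau$ of $t_0$.

Define $\pi(i)$ by (5). For $l\ne\pi(i)$, the expectation $\mathbb E[\eta_le^{z_iY_i}]$ contains the vanishing factor (5). Consequently,
$$
\left|\frac{Q_{j\pi(i)}}{Q_{i\pi(i)}}\right|
=\left|\frac{\mathbb E[Y_je^{z_iY_i}]}{\mathbb E[Y_ie^{z_iY_i}]}\right|\le C\tau\qquad(j\ne i).
$$
The counting step of Appendix C.1 shows that $\pi$ is a permutation and that $|Q_{il}|\le C\tau$ for $l\ne\pi(i)$.

The characteristic function of each $\eta_l$ has modulus at most $e^{-x^2/4}$ on a fixed neighborhood of $x=0$. For small $c$, every $Q_{il}\omega$ with $l\ne\pi(i)$ lies in that neighborhood. Hence
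$$
\frac1{4\omega}\le|\Phi_{Y_i}(t_1)|\le\exp\Bigl(-\frac{\omega^2}4\sum_{l\ne\pi(i)}Q_{il}^2\Bigr).
$$
The sum is at most $\gamma/4$ by the choice of $\omega$. Since $\operatorname{Var}(Y_i)\ge1/2$, the leak is at most $\gamma/2$. ∎
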